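# Contextual Dynamic Pricing from Receipts: Algorithms, Optimality, and Privacy for Consumers Who Do Not Buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dynamic pricing when the seller sees the features of those who buy, while those who walk away are protected by $\epsilon$-local differential privacy (LDP) or leave no trace at all. There are $T$ consumers with arbitrary contexts in $\mathbb R^d$, and purchases follow a generalized linear model with a known link. We first show that, for log-concave links, non-buyers are not needed. Receipts alone give regret $O(\sqrt{dT\log T})$, matching the best bound known with complete data. For logistic and probit demand, an online Newton method attains this rate.

We then remove the shape condition and determine the minimax regret for every $\epsilon\in[0,1]$, up to logarithmic factors. For twice continuously differentiable links it is
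$$\sqrt{dT}+\min\big\{d^{2/5}T^{3/5},\ (d^2T/\epsilon)^{2/5}\big\}.$$
Hiding the non-buyers can therefore force a nonparametric rate on a parametric problem, yet a vanishing budget $\epsilon=d^{3/4}T^{-1/4}$ restores the parametric rate. The lower bound holds for one fixed link, simultaneously for all $d$, $T$ and $\epsilon$.

***Keywords***: Online learning, Unobserved no-purchases, Differential privacy, Dueling bandits, Minimax optimality.

## 1 Introduction

A personalized price can be computed on the consumer's own device, so browsing need not reveal anything to the seller. Buying is different, because the consumer must be charged and the product delivered. In many markets the boundary between private and public data is therefore the checkout.

We consider the generalized linear model (GLM) of demand studied by Zhao, Jiang and Yu (2024), with binary purchases. Consumer $t$ has context $z_t\in\mathbb R^d$, is offered a price $p_t$, and buys with probability $\mu(z_t^\top\alpha^*-p_tz_t^\top\beta^*)$. The link $\mu$ is known and $(\alpha^*,\beta^*)$ is not. Zhao et al. show that the optimal regret is of order $\sqrt{dT}$ with complete data and $d\sqrt T/\epsilon$ under $\epsilon$-LDP. They also introduce a mixed model, in which a constant fraction of public consumers restores the rate $\sqrt{dT}$.

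In that model an independent coin decides who is public. We ask what happens when the purchase decides. *If buyers are public, how much does the seller need to learn about everyone else?* The mixed-privacy analysis does not apply, since every public response now equals one and every private response equals zero. Treating all consumers as private gives $d\sqrt T/\epsilon$, which is vacuous for $\epsilon\le d/\sqrt T$.

Two examples suggest the answer. Take a market segment with unknown share $\lambda$ and demand $\mu(a-bp)$. Its receipts arrive at rate $\lambda\mu(a-bp)$, so they reveal the demand curve only up to a factor. For linear demand, $(\lambda,a,b)$ cannot be distinguished from $(2\lambda,a/2,b/2)$, but both have the same optimal price. Now suppose that $a=0$ and that $\mu(v)=-1/v$, apart from a small bump at a known point $v_0<0$. The best price is $-v_0/b$. A seller who sees the conversion rate $1/(bp)$ can compute this price. A seller who sees only $\lambda/(bp)$ has to search for it.

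### 1.1 Our contributions

First, we show that receipts suffice for log-concave links, which include linear, exponential, logistic and probit demand. The Duel algorithm has regret $O(\sqrt{dT\log T})$ for adversarial contexts and never learns that a non-buyer visited. Xu and Wang (2024) obtained this rate using the data of every consumer. For logistic and probit demand we also construct a strongly monotone estimating equation from receipts alone, which gives a computationally efficient algorithm.

Second, we treat links of Hölder smoothness $s\in[1,2]$ with no shape condition. The Duel-LDP algorithm attains, up to logarithmic factors, the regret
$$\mathfrak R_s(T,d,\epsilon)=\sqrt{dT}+T\Big(\frac{\sigma d}{T}\Big)^{\frac{s}{2s+1}},\qquad \sigma=\min\Big\{1,\frac{d}{\epsilon\sqrt T}\Big\},\tag{1}$$
where $\sigma=1$ if $\epsilon=0$. The key step is that, once the conversion rate at one price is approximately known, three test prices control the whole revenue curve.

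Third, we prove a lower bound matching (1). It holds for a fixed link and well-conditioned i.i.d. contexts. The resulting minimax rates, without logarithmic factors, are as follows.

| Budget of non-buyers | Log-concave, $s=2$ | General, $s=2$ | General, $s=1$ |
|---|---|---|---|
| $\epsilon\le d/\sqrt T$ | $\sqrt{dT}$ | $d^{2/5}T^{3/5}$ | $d^{1/3}T^{2/3}$ |
| $d/\sqrt T\le\epsilon\le d^{3/4}T^{-1/4}$ | $\sqrt{dT}$ | $(d^2T/\epsilon)^{2/5}$ | $d^{2/3}\sqrt T/\epsilon^{1/3}$ |
| $d^{3/4}T^{-1/4}\le\epsilon\le1$ | $\sqrt{dT}$ | $\sqrt{dT}$ | $d^{2/3}\sqrt T/\epsilon^{1/3}$ |
| Complete data | $\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt{dT}$ |

The case $s=2$ corresponds to the smoothness assumed by Zhao et al. In their complete-data setting, a shape condition on the revenue only simplifies the algorithm. With receipts, a shape condition changes the exponent of $T$.

**Literature review.** Section S1 of the supplement discusses related work and the origin of the tools we use.

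Section 2 gives the setup and the algorithms that use receipts alone. Section 3 adds private reports from non-buyers, and Section 4 states the lower bound. All proofs are in the supplement.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\otimes$ for the Kronecker product. For $H\succ0$, let $\|x\|_H^2=x^\top Hx$, and let $\Pi^H_\Theta$ be the projection onto $\Theta$ in this norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(l,u,\kappa,L)$ below and may change between occurrences. We assume $T\ge\max\{d,3\}$ and break ties by fixed measurable rules.

## 2 Upper bounds on the regret from receipts alone

### 2.1 Problem setup

**Model setup.** Prices lie in $[l,u]$ with $0<l<u$, and contexts lie in $\mathcal Z\subseteq\{z:0<\|z\|\le1\}$. The context $z_t$ may depend arbitrarily on earlier rounds. Let $x(z,p)=(z^\top,-pz^\top)^\top$, $x_t=x(z_t,p_t)$ and $\theta=(\alpha^\top,\beta^\top)^\top$. Given everything that precedes it, the purchase indicator $y_t$ is Bernoulli with mean $\mu(x_t^\top\theta^*)$.

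**Assumption 2.1.**

(a) The parameter $\theta^*$ lies in a known compact convex set $\Theta\subset\mathbb R^{2d}$ of diameter at most $L\sqrt d$.

(b) A known compact interval $I$ contains every index $x(z,p)^\top\theta$ with $z\in\mathcal Z$, $p\in[l,u]$ and $\theta\in\Theta$. On $I$, the link is continuously differentiable, with $0<\kappa\le\mu\le1$ and $\kappa\le\mu'\le L$.

(c) For a known $s\in[1,2]$, we have $|\mu'(v)-\mu'(v')|\le L|v-v'|^{s-1}$ on $I$.

Part (b) implies $|I|\le1/\kappa$, and it implies (c) when $s=1$. No eigenvalue condition is imposed on the contexts.

**Pricing policies and performance metric.** As in Chen, Miao and Wang (2021) and Zhao et al. (2024), the price is computed on the device.

**Definition 2.1 ($\epsilon$-LDP for non-buyers).** In round $t$, a seed $\omega_t$ is drawn independently of $z_t$ and the past, and the device offers $p_t=A_t(z_t,\omega_t,w_{<t})$. If $y_t=1$, the seller records the *receipt* $w_t=(\omega_t,1,z_t,p_t)$. Otherwise the seller records $w_t=(\omega_t,0,o_t)$, where $o_t\sim Q_t(\cdot\mid z_t,p_t,\omega_t,w_{<t})$. The policy $\{A_t,Q_t\}$ belongs to $\Pi(\epsilon)$ if
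$$Q_t(E\mid z,p,\omega_t,w_{<t})\le e^\epsilon Q_t(E\mid z',p',\omega_t,w_{<t})$$
for all measurable $E$ and all values of the arguments. It is *receipt-only* if its pricing rule depends on time and on the past only through the list of receipts.

A receipt-only policy belongs to $\Pi(0)$ and requires no message from non-buyers. With $r(p,z,\theta)=p\,\mu(x(z,p)^\top\theta)$, the regret is
$$R_T=\sum_{t=1}^T\{r(p_t^*,z_t,\theta^*)-r(p_t,z_t,\theta^*)\},$$
where $p_t^*$ maximizes $r(\cdot,z_t,\theta^*)$ over $[l,u]$. The horizon $T$ is known.

We work on the logarithmic scale. Put $\phi=\log\mu$, $f_{t,\theta}(p)=\log r(p,z_t,\theta)$ and $f_t^*=f_{t,\theta^*}$. Since $r\le u$,
$$R_T\le u\sum_{t=1}^T\{f_t^*(p_t^*)-f_t^*(p_t)\}.\tag{2}$$

### 2.2 The Duel algorithm

Suppose the device chooses between two prices by a fair coin. Given a sale, the odds of the coin equal the ratio of the two purchase probabilities. They do not depend on how many similar consumers left without buying. Algorithm 1 learns from these odds.

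> **Algorithm 1 (Duel).** Let $\rho_1$ be uniform on $\Theta$. In round $t$:
>
> a. (Greedy price) Compute $\widehat f_t=\int f_{t,\theta}\,\rho_t(d\theta)$ and a maximizer $\widehat p_t$ of $\widehat f_t$ on $[l,u]$.
>
> b. (Duel) Draw a challenger $p_t'\sim\nu_t$, where $\nu_t$ depends on $z_t$ and $w_{<t}$. Offer $\widehat p_t$ or $p_t'$ according to a fair coin.
>
> c. (Update) If there is no sale, set $\rho_{t+1}=\rho_t$. Otherwise set
> $$\rho_{t+1}(d\theta)\propto\left\{\frac{\mu(x_t^\top\theta)}{\mu(x(z_t,\widehat p_t)^\top\theta)+\mu(x(z_t,p_t')^\top\theta)}\right\}^{1/2}\rho_t(d\theta).$$

The randomness in step b comes from $\omega_t$, so the seller can reconstruct both prices from a receipt. Define the estimated gap $\Gamma_t$ and its error $g_t$ by
$$\Gamma_t(p)=\widehat f_t(\widehat p_t)-\widehat f_t(p),\qquad g_t(p)=f_t^*(p)-f_t^*(\widehat p_t)+\Gamma_t(p).\tag{3}$$

**Lemma 2.1.** Under Assumption 2.1, for any choice of $\{\nu_t\}$, we have $\mathbb E\sum_{t=1}^Tg_t(p_t')^2\le Cd\log T$.

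For a log-concave link, one nearby challenger is enough.

**Theorem 2.1.** Suppose Assumption 2.1 holds with $s=2$, $\mu$ is log-concave on $I$, and $p_t^*\in(l,u)$ for all $t$. Let $\delta=\frac{u-l}{2}\min\{1,(d\log T/T)^{1/4}\}$, and let $p_t'$ be an element of $\{\widehat p_t\pm\delta\}\cap[l,u]$. Then Algorithm 1 is receipt-only and $\mathbb ER_T\le C\sqrt{dT\log T}$.

This is optimal up to $\sqrt{\log T}$. Even with complete data and a probit link, every policy has worst-case regret $\Omega(\sqrt{dT})$ (Xu and Wang, 2024). The theorem does not require $\theta^*$ to be identifiable from receipts.

### 2.3 The Receipt-Newton algorithm

Algorithm 1 integrates over $\Theta$, and we do not claim that it runs in polynomial time. For the usual binary choice models the integration can be avoided.

**Assumption 2.2.** The link is real-analytic on $\mathbb R$ and log-concave on $I$, with $\mu(v)\to1$ and $v\mu'(v)\to0$ as $v\to\infty$. In addition, $z^\top\beta\ge\kappa$ for all $z\in\mathcal Z$ and $\theta\in\Theta$.

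The logistic, probit and complementary log-log links qualify. All pairs $(z^\top\alpha,z^\top\beta)$ lie in the compact convex set
$$\mathcal K=\{(a,b):b\ge\kappa,\ a-bl\in I,\ a-bu\in I\}.$$

**Lemma 2.2.** Under Assumptions 2.1 and 2.2, there are prices $p^{(1)},\dots,p^{(m)}\in[l,u]$, continuous maps $U_j:\mathcal K\to\mathbb R^2$ and a constant $c_*>0$, all depending only on $(\mu,I,l,u,\kappa)$, such that
$$\frac1m\sum_{j=1}^m\mu(a^*-b^*p^{(j)})\,\langle U_j(\eta),\eta^*-\eta\rangle\ge c_*\|\eta^*-\eta\|^2$$
for all $\eta$ and $\eta^*=(a^*,b^*)$ in $\mathcal K$.

At price $-\infty$ everyone would buy, and receipts would count the visitors. By analyticity, a signed combination of feasible prices imitates that price. A fixed accuracy suffices, because the estimating equation we build is exactly unbiased at the truth.

> **Algorithm 2 (Receipt-Newton).** Set $\tau=\min\{1,\sqrt{d\log T/T}\}$ and $V_1=I_d$, and choose $\theta_1\in\Theta$. In round $t$:
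>
> a. (Pricing) With probability $\tau$, draw $j$ uniformly and offer the test price $p^{(j)}$. Otherwise offer a maximizer of $r(\cdot,z_t,\theta_t)$.
>
> b. (Update) If a test produces a sale, put $\eta_t=(z_t^\top\alpha_t,z_t^\top\beta_t)$, $V_{t+1}=V_t+c_*z_tz_t^\top$, $H=I_2\otimes V_{t+1}$ and
> $$\theta_{t+1}=\Pi_\Theta^H\big[\theta_t+H^{-1}\{U_j(\eta_t)\otimes z_t\}\big].$$
> Otherwise leave $V_t$ and $\theta_t$ unchanged.

**Theorem 2.2.** Under Assumptions 2.1 and 2.2, Algorithm 2 is receipt-only and $\mathbb ER_T\le C_\mu\sqrt{dT\log T}$, where $C_\mu$ depends only on $(\mu,I,l,u,\kappa,L)$.

An update costs $O(d^2)$ operations and one projection, and the expected number of updates is at most $\sqrt{dT\log T}$. The test prices are chosen once, independently of $d$ and $T$. Our proof gives no explicit bound on $C_\mu$, which may be large.

## 3 Dynamic pricing under LDP constraints for non-buyers

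We now impose only Assumption 2.1. The revenue may have many local maxima, so a nearby challenger no longer suffices. What the seller lacks is the index at the greedy price,
$$v_t^*=x(z_t,\widehat p_t)^\top\theta^*,$$
or equivalently the conversion rate there. The next lemma shows that an approximate value of this one number is enough.

**Lemma 3.1 (Three prices).** Let $S\subseteq[l,u]$ be compact with $\widehat p_t\in S$, and let $v\in\mathbb R$. From $(S,v,\widehat f_t,\widehat p_t)$ and the link, one can choose a triple $P_t(S,v)$ of prices in $S$ such that, whatever $\theta^*\in\Theta$ is,
$$\max_{p\in S}|g_t(p)|\le C\max_{p\in P_t(S,v)}|g_t(p)|+C|v_t^*-v|^s.$$

### 3.1 The Duel-LDP algorithm

**Challengers.** Fix $\gamma\in(0,T^2]$ and a finite set $\mathcal V_t$ of guesses for $v_t^*$, with $N_t=|\mathcal V_t|$. Let $S_j=\{p:\Gamma_t(p)\le2^jN_t/\gamma\}$, and let $J$ be the first $j\ge0$ with $S_j=[l,u]$. Define $\nu_t$ as follows:
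$$\text{for each }0\le j\le J\text{ and }v\in\mathcal V_t,\text{ put mass }\frac{2^{-j}}{6N_t}\text{ on each entry of }P_t(S_j,v).\tag{4}$$
These masses sum to at most one, and the remainder goes to $\widehat p_t$.

**Lemma 3.2.** Under Assumption 2.1, Algorithm 1 with challengers (4) satisfies
$$\mathbb ER_T\le C\left\{\frac{\log T}{\gamma}\,\mathbb E\sum_tN_t+\gamma d\log T+\mathbb E\sum_t\operatorname{dist}(v_t^*,\mathcal V_t)^s\right\}.$$

**Private reports.** The reports of non-buyers serve only to shorten the list of guesses. We use the $L_2$-ball mechanism of Duchi, Jordan and Wainwright (2018). For $\epsilon\in(0,1]$, it is an $\epsilon$-LDP channel $\mathsf W$ on the unit ball of $\mathbb R^{2d}$ with $\mathbb E\,\mathsf W(\psi)=\psi$ and $\|\mathsf W(\psi)\|\le C\sqrt d/\epsilon$. With $\sigma$ as in (1), set
$$h=(\sigma d/T)^{1/(2s+1)},\qquad\gamma=\sqrt{T(1+\sigma/h)/d}\,\log T,\qquad\zeta=\epsilon/\sqrt T.$$

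> **Algorithm 3 (Duel-LDP).** Set $H_1=I_{2d}$ and choose $\widetilde\theta_1\in\Theta$. Run Algorithm 1 with the following additions.
>
> a. (Guesses) Let $\widehat x_t=x(z_t,\widehat p_t)$, $W_t=\sigma+\|\widehat x_t\|_{H_t^{-1}}$ and $r_k=W_t\{(1+h/W_t)^k-1\}$. Use the challengers (4) with
> $$\mathcal V_t=\{\widehat x_t^\top\widetilde\theta_t\pm r_k:\ k\ge0,\ r_k\le|I|\}.$$
>
> b. (Privatization) Let $n_t=\|x_t\|_{H_t^{-1}}$ and $\psi_t=\{y_t-\mu(x_t^\top\widetilde\theta_t)\}H_t^{-1/2}x_t/n_t$. A non-buyer reports $\widetilde\psi_t=\mathsf W(\psi_t)$. For a buyer, the seller computes $\widetilde\psi_t=\psi_t$.
>
> c. (Update) Set
> $$H_{t+1}=H_t+\frac{\kappa\zeta y_t}{2n_t}x_tx_t^\top,\qquad\widetilde\theta_{t+1}=\Pi_\Theta^{H_{t+1}}\big[\widetilde\theta_t+\zeta H_t^{-1/2}\widetilde\psi_t\big].$$
>
> If $\sigma=1$, omit steps b and c, so that $H_t$ and $\widetilde\theta_t$ never change.

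Since $\|\psi_t\|\le1$ and $H_t$ changes only after a sale, the policy belongs to $\Pi(\epsilon)$. It is receipt-only when $\sigma=1$.

### 3.2 Regret upper bound of Duel-LDP

**Lemma 3.3.** Under Assumption 2.1, with $\widehat e_t=\widehat x_t^\top(\widetilde\theta_t-\theta^*)$, Algorithm 3 satisfies
$$\mathbb E\sum_tW_t\le C\sigma T\log T\qquad\text{and}\qquad\mathbb E\sum_t(\widehat e_t/W_t)^2\le CT.$$

On average, the reports thus locate $v_t^*$ within about $\sigma$. This leaves about $1+\sigma/h$ guesses at resolution $h$.

**Theorem 3.1.** Under Assumption 2.1, for every $\epsilon\in[0,1]$, Algorithm 3 satisfies
$$\mathbb ER_T\le C\,\mathfrak R_s(T,d,\epsilon)\log^2T.$$

The same argument gives a complete-data benchmark under our assumptions.

**Proposition 3.1.** Under Assumption 2.1, a seller who observes every $(z_t,p_t,y_t)$ can achieve $\mathbb ER_T\le C\sqrt{dT}\log T$.

## 4 Minimax lower bounds on the regret

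**Theorem 4.1.** Let $[l,u]=[1,2]$, let $\mathcal Z$ be the standard basis of $\mathbb R^d$, and let $\Theta=[-\frac14,\frac14]^d\times[\frac74,\frac52]^d$. For each $s\in[1,2]$, there is a single link satisfying Assumption 2.1 with absolute constants $\kappa,L$ such that, for all $d\ge2$, $T\ge\max\{d,3\}$ and $\epsilon\in[0,1]$,
$$\inf_{\pi\in\Pi(\epsilon)}\ \sup_{\theta^*\in\Theta,\ P_z}\mathbb ER_T\ \ge\ c\left\{\sqrt{dT}+\frac{T}{\log T}\Big(\frac{\sigma d}{T}\Big)^{\frac s{2s+1}}\right\}.$$
Here the contexts are i.i.d. from the unknown distribution $P_z$. For $s=2$, the link is twice continuously differentiable. For even $d$, all eigenvalues of $\mathbb E(z_tz_t^\top)$ can be taken in $[1/(2d),2/d]$.

Theorems 3.1 and 4.1 identify (1) as the minimax rate up to logarithmic factors. By Proposition 3.1, its second term is due entirely to the privacy of non-buyers.

**Sketch of proof.** We perturb $\mu(v)=-1/v$ by a sequence of shrinking bumps, and make each segment's market share proportional to its price sensitivity. The two unknowns cancel in the receipts except at a bump. Private reports cannot detect relative changes of order $\sigma$ in a segment's share. Each of the $d$ segments must therefore search about $\sigma/h$ locations for a bump of height about $h^s$, using $T/d$ consumers. The search fails when $h^{2s+1}$ is of order $\sigma d/T$. Section S4 gives the proof.

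## 5 Conclusion

For standard demand models, a seller can ignore all non-buyers without changing the optimal regret rate. For general known links this is false, and (1) gives the cost at every privacy level $\epsilon\le1$. Our results concern expected regret and binary demand, with purchase probabilities bounded away from zero. We leave open the sharp dependence on that lower bound, the rates for $s>2$, and a polynomial-time algorithm for general links.

---

# Supplementary Material

## S1 Literature review

**Dynamic pricing with demand learning.** Contextual price sensitivity is studied by Ban and Keskin (2021), Xu and Wang (2024) and Zhao et al. (2024). Xu and Wang combine price perturbations of size $(d\log T/T)^{1/4}$ with the online Newton step of Hazan, Agarwal and Kale (2007). Section 2 uses both ideas, but cannot use their likelihood, which requires the non-buyers' contexts.

The exponent $(s+1)/(2s+1)$ is familiar for unknown demand curves (Wang, Chen and Simchi-Levi, 2021; see Gong et al., 2026, for contextual models). Hiding a bump in a flat revenue curve goes back to Kleinberg and Leighton (2003). In Theorem 4.1, by contrast, the link and all its bumps are known.

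Offline estimation with unobserved no-purchases is classical (Talluri and van Ryzin, 2004; Vulcano, van Ryzin and Ratliff, 2012). In online learning with one-sided or censored feedback (Jiang, Jiang and Pacchiano, 2020; Han, Ding and Zhang, 2026), every context is still observed. We are not aware of earlier minimax regret results for the model in Definition 2.1.

**Contextual bandits.** Inference from a randomized treatment given a positive outcome is the case-only method (Vittinghoff and Bauer, 2006). Here it produces a contextual dueling bandit, for which Saha and Krishnamurthy (2022) give regression-based algorithms with finitely many arms. Lemma 2.1 is a standard tempered-posterior argument (Zhang, 2006). The design (4) combines inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with barycentric spanners (Awerbuch and Kleinberg, 2008), as Zhu et al. (2022) do for linearly structured actions. Our comparisons are nonlinear, and Lemma 3.1 supplies the structure they lack.

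**Differential privacy for online learning.** When everyone is private, Chen and Rakhlin (2025) obtain regret $\widetilde O(d^{3/2}\sqrt T/\epsilon)$ for linear contextual bandits without eigenvalue conditions. Chen, Li, Rakhlin and Simchi-Levi (2025) obtain $\widetilde O(d^{5/2}\sqrt T/\epsilon)$ efficiently. The weight $1/n_t$ in Algorithm 3 is an online form of their information weighting, with the matrix learned from receipts. Definition 2.1 is a block-structured form of LDP in the sense of Acharya et al. (2020). Related estimation problems involve public features (Ma, Jia and Yang, 2024) or privacy demands correlated with the data (Chaudhuri and Courtade, 2024).

## S2 Technical details in Section 2

Assumption 2.1 implies that $\kappa\le\phi'\le L/\kappa$ and $|\phi'(v)-\phi'(v')|\le C|v-v'|^{s-1}$ on $I$. It also gives $|z^\top\beta|\le|I|/(u-l)$ for $z\in\mathcal Z$ and $\theta\in\Theta$. We use these facts throughout.

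**Proof of Lemma 2.1.** Fix $t$ and condition on the past, $z_t$ and $p_t'$. Let
$$q_\theta=\frac{\mu(x(z_t,p_t')^\top\theta)}{\mu(x(z_t,p_t')^\top\theta)+\mu(x(z_t,\widehat p_t)^\top\theta)}\in[\kappa/2,1-\kappa/2].$$
A sale has probability at least $\kappa$. Given a sale, the coin chose the challenger with probability $q_{\theta^*}$. Moreover,
$$\operatorname{logit}q_\theta=f_{t,\theta}(p_t')-f_{t,\theta}(\widehat p_t)-\log(p_t'/\widehat p_t).$$
Hence $g_t(p_t')=\int(\operatorname{logit}q_{\theta^*}-\operatorname{logit}q_\theta)\,d\rho_t$, and Jensen's inequality gives
$$g_t(p_t')^2\le C\int(q_\theta-q_{\theta^*})^2\,d\rho_t.\tag{5}$$

Set $\ell_t(\theta)=1$ if there is no sale. After a sale, set $\ell_t(\theta)=\sqrt{q_\theta/q_{\theta^*}}$ if the coin chose the challenger, and $\ell_t(\theta)=\sqrt{(1-q_\theta)/(1-q_{\theta^*})}$ otherwise. Since $1-\sqrt{qq'}-\sqrt{(1-q)(1-q')}\ge(q-q')^2/4$, the conditional mean of $\ell_t(\theta)$ is at most $1-\kappa(q_\theta-q_{\theta^*})^2/4$.

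Let $Z_t=\int\prod_{i\le t}\ell_i\,d\rho_1$, so that $Z_t/Z_{t-1}=\int\ell_t\,d\rho_t$. By $\log x\le x-1$ and (5),
$$\mathbb E\log Z_T\le-c\,\mathbb E\sum_tg_t(p_t')^2.$$
The set $\theta^*+(\Theta-\theta^*)/T\subseteq\Theta$ has prior mass at least $T^{-2d}$. On this set, every index is within $|I|/T$ of its true value, so $|\log\ell_t|\le C/T$. Thus $\log Z_T\ge-2d\log T-C$, which proves the lemma. ∎

**Proof of Theorem 2.1.** We drop the subscript $t$. The function $f^*$ is $\log p$ plus a concave function, so it is $u^{-2}$-strongly concave. We have $f^{*\prime}(p^*)=0$ and $\widehat f'(\widehat p)(p^*-\widehat p)\le0$. Therefore
$$u^{-2}(p^*-\widehat p)^2\le f^{*\prime}(\widehat p)(p^*-\widehat p)\le g'(\widehat p)(p^*-\widehat p),$$
and so $|p^*-\widehat p|\le u^2|g'(\widehat p)|$.

Both $f^{*\prime}$ and $g'$ are $C$-Lipschitz, and $g(\widehat p)=0$. Thus $|g'(\widehat p)|\le|g(p')|/\delta+C\delta$. For either offered price $p\in\{\widehat p,p'\}$,
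$$f^*(p^*)-f^*(p)\le C(p-p^*)^2\le C\{g(p')^2/\delta^2+\delta^2\}.$$
By (2) and Lemma 2.1, $\mathbb ER_T\le C(d\log T/\delta^2+T\delta^2)$. This proves the claim when $d\log T\le T$. Otherwise it follows from $R_T\le uT$. ∎

**Proof of Lemma 2.2.** *Step 1: approximating a constant.* For $p\in\mathbb R$, define an element of $C(\mathcal K)^3$ by
$$\mathcal J_p(a,b)=\big(\mu(a-bp),\ \mu'(a-bp),\ -p\mu'(a-bp)\big).$$
Suppose a continuous linear functional $\mathcal L$ vanishes on $\mathcal J_p$ for all $p\in[l,u]$. The link extends holomorphically to a neighborhood of each compact interval. Hence $p\mapsto\mathcal L(\mathcal J_p)$ is real-analytic on $\mathbb R$, and so it vanishes identically. Since $b\ge\kappa$, Assumption 2.2 gives $\mathcal J_p\to(1,0,0)$ uniformly on $\mathcal K$ as $p\to-\infty$. Thus $\mathcal L(1,0,0)=0$.

By the Hahn–Banach theorem, $(1,0,0)$ lies in the closed span of $\{\mathcal J_p:p\in[l,u]\}$. For every $\varsigma>0$, there is therefore a finite sum
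$$F(a,b)=\sum_{j=1}^mc_j\mu(a-bp^{(j)})\quad\text{with}\quad|F-1|\le\varsigma,\quad\|\nabla F\|\le\varsigma\quad\text{on }\mathcal K.$$
We take the $p^{(j)}\in[l,u]$ distinct and include $l$ and $u$, with zero coefficients if necessary.

*Step 2: the estimating equation.* Let $M(a,b)=\sum_{p\in\{l,u\}}\mu(a-bp)(1,-p)^\top$. Since $\mu'\ge\kappa$ and $l\ne u$, there is $c_0>0$ such that
$$\langle M(\eta^*)-M(\eta),\eta^*-\eta\rangle\ge c_0\|\eta^*-\eta\|^2\quad\text{on }\mathcal K.$$
Define $U_j(\eta)=F(\eta)\,\mathbb I(p^{(j)}\in\{l,u\})\,(1,-p^{(j)})^\top-c_jM(\eta)$. Then
$$\sum_j\mu(a^*-b^*p^{(j)})U_j(\eta)=F(\eta)\{M(\eta^*)-M(\eta)\}-\{F(\eta^*)-F(\eta)\}M(\eta).$$
By convexity of $\mathcal K$, the inner product of this vector with $\eta^*-\eta$ is at least
$$\Big\{(1-\varsigma)c_0-\varsigma\sup_{\mathcal K}\|M\|\Big\}\|\eta^*-\eta\|^2.$$
Choose $\varsigma$ so that the braces exceed $c_0/2$, and set $c_*=c_0/(2m)$. ∎

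**Proof of Theorem 2.2.** Constants here may also depend on $\mu$ and $I$. Define $\eta_t$ in every round as in Algorithm 2. Let $\eta_t^*=(z_t^\top\alpha^*,z_t^\top\beta^*)$ and $\Phi_t=\|\theta_t-\theta^*\|^2_{I_2\otimes V_t}$. Projection does not increase the distance to $\theta^*$, so an update gives
$$\Phi_{t+1}-\Phi_t\le c_*\|\eta_t^*-\eta_t\|^2-2\langle U_j(\eta_t),\eta_t^*-\eta_t\rangle+Cz_t^\top V_{t+1}^{-1}z_t.$$
By Lemma 2.2, the first two terms, multiplied by the indicator of an update, have conditional mean at most $-\tau c_*\|\eta_t^*-\eta_t\|^2$. At an update we also have $c_*z_t^\top V_{t+1}^{-1}z_t\le\log(\det V_{t+1}/\det V_t)$. The last terms therefore sum to at most $Cd\log T$. Since $\Phi_1\le L^2d$,
$$\tau\,\mathbb E\sum_t\|\eta_t^*-\eta_t\|^2\le Cd\log T.$$

Let $\widehat p$ maximize $f_{t,\theta_t}$, and put $D=f_t^{*\prime}(\widehat p)-f_{t,\theta_t}'(\widehat p)$, so that $|D|\le C\|\eta_t^*-\eta_t\|$. Strong concavity and the optimality of $\widehat p$ give
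$$f_t^*(p_t^*)-f_t^*(\widehat p)\le D(p_t^*-\widehat p)-\frac{(p_t^*-\widehat p)^2}{2u^2}\le\frac{u^2D^2}{2}.$$
Hence $\mathbb ER_T\le u\tau T+Cd\log T/\tau$. Together with $R_T\le uT$, this proves the theorem. ∎

## S3 Technical details in Section 3

**Proof of Lemma 3.1.** We drop the subscript $t$. Extend $\phi$ beyond $I$ by its tangent lines. It becomes a bijection of $\mathbb R$, and $\phi'$ keeps its bounds and Hölder constant. The case $S=\{\widehat p\}$ is trivial. Otherwise, let $\bar p$ be a point of $S$ farthest from $\widehat p$, and for $p\in S$ put
$$\lambda_p=\frac{p-\widehat p}{\bar p-\widehat p}\in[-1,1],\qquad D(p)=\widehat f(p)-\widehat f(\widehat p)-\log(p/\widehat p).$$

*Step 1: eliminating one parameter.* Let $\bar v^*$ be the true index at $\bar p$. The index is affine in the price, so
$$g(p)=\phi\big((1-\lambda_p)v^*+\lambda_p\bar v^*\big)-\phi(v^*)-D(p).$$
Taking $p=\bar p$ gives $\bar v^*=\phi^{-1}\{\phi(v^*)+D(\bar p)+g(\bar p)\}$. Define the known functions
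$$\Lambda(v)=\phi^{-1}\{\phi(v)+D(\bar p)\},\qquad G_p(v)=\phi\big((1-\lambda_p)v+\lambda_p\Lambda(v)\big)-\phi(v)-D(p).$$
Since $\phi$ and $\phi^{-1}$ are Lipschitz, $|g(p)-G_p(v^*)|\le C|g(\bar p)|$ on $S$.

*Step 2: linearizing in the other parameter.* The derivative $\Lambda'=\phi'/(\phi'\circ\Lambda)$ is bounded and $(s-1)$-Hölder with constant $C$. The same then holds for $G_p'$, uniformly over $p\in S$. Put $\mathbf G(p)=(G_p(v),G_p'(v))$ and $\mathbf a=(1,v^*-v)$. Taylor's theorem and Step 1 give
$$|g(p)-\langle\mathbf a,\mathbf G(p)\rangle|\le E:=C|g(\bar p)|+C|v^*-v|^s,\qquad p\in S.\tag{6}$$

*Step 3: choosing the prices.* The map $\mathbf G$ is continuous. If its values span $\mathbb R^2$, choose $p_1,p_2\in S$ to maximize $|\det(\mathbf G(p_1),\mathbf G(p_2))|$. Otherwise let $p_1=p_2$ maximize $\|\mathbf G\|$. In both cases, each $\mathbf G(p)$ is a combination of $\mathbf G(p_1)$ and $\mathbf G(p_2)$ with coefficients in $[-1,1]$; in the first case this is Cramer's rule. By (6), $|g(p)|\le|g(p_1)|+|g(p_2)|+3E$. Take $P(S,v)=(\bar p,p_1,p_2)$. ∎

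**Proof of Lemma 3.2.** Fix a round and write $\delta=N/\gamma$. By (3), the conditional mean of $f^*(p^*)-f^*(p_t)$ is
$$g(p^*)-\Gamma(p^*)+\frac12\int(\Gamma-g)\,d\nu.\tag{7}$$
Since $\Gamma\le C$ and $\delta\ge T^{-2}$, we have $J\le C\log T$. Thus
$$\int\Gamma\,d\nu\le\frac{(J+1)\delta}{2}\le C\delta\log T,\qquad\int|g|\,d\nu\le\delta+\gamma\int g^2d\nu.$$

Let $j$ be the first index with $p^*\in S_j$. Then $2^{j-1}\delta\le\Gamma(p^*)+\delta$. Apply Lemma 3.1 to $S_j$ and the guess nearest to $v^*$. Each of the three prices has mass at least $2^{-j}/(6N)$, so
$$\begin{aligned}
g(p^*)&\le C\Big(2^jN\int g^2d\nu\Big)^{1/2}+C\operatorname{dist}(v^*,\mathcal V)^s\\
&\le2^{j-1}\delta+C\gamma\int g^2d\nu+C\operatorname{dist}(v^*,\mathcal V)^s.
\end{aligned}$$
Hence (7) is at most $C\{\delta\log T+\gamma\int g^2d\nu+\operatorname{dist}(v^*,\mathcal V)^s\}$. Sum over $t$, and apply (2) and Lemma 2.1. ∎

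**Proof of Lemma 3.3.** If $\sigma=1$, then $1\le W_t\le C$ and $|\widehat e_t|\le|I|$, so both claims hold. Suppose $\sigma<1$, so that $d/\zeta=\sigma T$. Note that $\zeta\le1$ and $n_t\le\|x_t\|\le C$.

*The weighted error.* Let $e_t=x_t^\top(\widetilde\theta_t-\theta^*)$ and $\Phi_t=\|\widetilde\theta_t-\theta^*\|_{H_t}^2$. By the projection property,
$$\Phi_{t+1}\le\Phi_t+2\zeta\langle\widetilde\psi_t,H_t^{1/2}(\widetilde\theta_t-\theta^*)\rangle+\zeta^2\|\widetilde\psi_t\|^2+\frac{\kappa\zeta y_t}{2n_t}\big(e_t+\zeta x_t^\top H_t^{-1/2}\widetilde\psi_t\big)^2.$$
Given the past and $x_t$, the inner product has mean
$$\{\mu(x_t^\top\theta^*)-\mu(x_t^\top\widetilde\theta_t)\}e_t/n_t\le-\kappa e_t^2/n_t.$$
When $y_t=1$ we have $\|\widetilde\psi_t\|\le1$, so the last term is at most $\kappa\zeta e_t^2/n_t+\kappa\zeta^3n_t$. Summing over $t$,
$$\kappa\zeta\,\mathbb E\sum_t\frac{e_t^2}{n_t}\le\Phi_1+\frac{CT\zeta^2d}{\epsilon^2}\le Cd.\tag{8}$$

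*The weights.* We have
$$\log\det H_{T+1}=\sum_t\log(1+\kappa\zeta y_tn_t/2)\ge c\zeta\sum_ty_tn_t.$$
Since $n_t\ge\|x_t\|\,\|H_t\|^{-1/2}$, we also have $\|H_{t+1}\|\le\|H_t\|+C\|H_t\|^{1/2}$. Thus $\|H_{T+1}\|\le CT^2$ and $\log\det H_{T+1}\le Cd\log T$. A sale has conditional probability at least $\kappa$, so
$$\zeta\,\mathbb E\sum_tn_t\le Cd\log T.\tag{9}$$

*The greedy price.* Let $\widehat n_t=\|\widehat x_t\|_{H_t^{-1}}$. Given the past and $z_t$, we have $x_t=\widehat x_t$ with probability at least $1/2$. Hence (8) and (9) give
$$\mathbb E\sum_t\widehat e_t^{\,2}/\widehat n_t\le C\sigma T,\qquad\mathbb E\sum_t\widehat n_t\le C\sigma T\log T.$$
The claims follow from $W_t=\sigma+\widehat n_t$ and $W_t^2\ge\sigma\widehat n_t$. ∎

**Proof of Theorem 3.1.** Both $\sigma$ and $h$ are at least $T^{-1/2}$, which gives $\gamma\le T^2$. By $\log(1+x)\ge x/(1+x)$,
$$N_t\le2+\frac{2\log(1+|I|/W_t)}{\log(1+h/W_t)}\le C(1+W_t/h)\log T.$$
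Choose $k$ with $r_k\le|\widehat e_t|<r_{k+1}$. Since $r_{k+1}-r_k=h(1+r_k/W_t)$ and $s\le2$,
$$\operatorname{dist}(v_t^*,\mathcal V_t)^s\le h^s(1+|\widehat e_t|/W_t)^s\le2h^s\{1+(\widehat e_t/W_t)^2\}.$$
Lemmas 3.2 and 3.3 now yield
$$\begin{aligned}
\mathbb ER_T&\le C\Big\{\frac{T(1+\sigma/h)\log^3T}{\gamma}+\gamma d\log T+Th^s\Big\}\\
&\le C\sqrt{dT(1+\sigma/h)}\,\log^2T+CTh^s.
\end{aligned}$$
The choice of $h$ gives $\sqrt{dT\sigma/h}=Th^s$, which completes the proof. ∎

**Proof of Proposition 3.1.** Replace steps b and c of Algorithm 3, for all rounds, by
$$H_{t+1}=H_t+\kappa x_tx_t^\top,\qquad\widetilde\theta_{t+1}=\Pi_\Theta^{H_{t+1}}\big[\widetilde\theta_t+\{y_t-\mu(x_t^\top\widetilde\theta_t)\}H_{t+1}^{-1}x_t\big].$$
With $\Phi_t$ and $e_t$ as above, $\mathbb E(\Phi_{t+1}-\Phi_t)\le\mathbb E(-\kappa e_t^2+\|x_t\|^2_{H_{t+1}^{-1}})$. The determinant bound in the proof of Theorem 2.2 gives $\mathbb E\sum_te_t^2\le Cd\log T$. The greedy price is offered with probability at least $1/2$, and $|\widehat e_t|^s\le C|\widehat e_t|$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\sum_t|\widehat e_t|^s\le C\sqrt{dT\log T}$. Apply Lemma 3.2 with $\mathcal V_t=\{\widehat x_t^\top\widetilde\theta_t\}$ and $\gamma=\sqrt{T/d}$. ∎

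## S4 Technical details in Section 4

### S4.1 Lower bound construction

Let $\chi(t)=(1-t^2)_+^3$, which satisfies $|\chi'|\le2$. For $k\ge1$, put
$$\xi_k=4+1/k,\qquad h_k=2^{-k-4},\qquad\Delta_k=\frac{h_k^s}{36k}.$$
On $I=[-6,-3/2]$, define the link by
$$\mu(-\xi)=\frac{1+B(\xi)}{\xi},\qquad B(\xi)=\sum_{k\ge1}\Delta_k\,\chi\Big(\frac{\xi-\xi_k}{h_k}\Big).$$
For $k\ge2$, the inequality $k(k-1)\le2^{k+1}$ gives
$$h_k<h_{k-1}\le(\xi_{k-1}-\xi_k)/4.\tag{10}$$
The bumps therefore have disjoint supports in $(4,6)$.

On the $k$th support, $|B'|\le h_k^{s-1}/(18k)$ and $|B''|\le Ch_k^{s-2}/k$. Hence $B$ is continuously differentiable, and twice continuously differentiable if $s=2$. Within one support, $|B'(\xi)-B'(\xi')|\le C|\xi-\xi'|^{s-1}$. This extends to all pairs of points, because $B'$ vanishes at the endpoints of the supports and outside them. Finally,
$$\mu'(-\xi)=\frac{1+B(\xi)}{\xi^2}-\frac{B'(\xi)}{\xi}\ge\frac1{36}-\frac1{72},\qquad\frac16\le\mu\le\frac23.$$
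All indices lie in $I$, and $\Theta$ has diameter at most $\sqrt d$. Thus Assumption 2.1 holds.

### S4.2 Proof of Theorem 4.1

Fix a policy in $\Pi(\epsilon)$. Call the $j$th basis vector $\mathbf e_j$ segment $j$, and let $p_{t,j}=A_t(\mathbf e_j,\omega_t,w_{<t})$. This is a function of the seller's record and is independent of $z_t$. All constants below are absolute.

**Step 1: the term $\sqrt{dT}$.** This step is a standard application of Assouad's method. Take uniform contexts, $\beta_j=7/4$ and $\alpha_j\in\{\pm\Delta\}$, where $\Delta=c_0\sqrt{d/T}\le1/4$. No bump is reached. The revenue in segment $j$ is $p/(7p/4-\alpha_j)$, and its derivative is $-\alpha_j/(7p/4-\alpha_j)^2$.

Let $X_j=T^{-1}\sum_t(p_{t,j}-1)\in[0,1]$. The expected regret from segment $j$ is at least $\frac{T\Delta}{16d}\mathbb EX_j$ if $\alpha_j=\Delta$, and at least $\frac{T\Delta}{16d}\mathbb E(1-X_j)$ otherwise. By the chain rule and data processing, the Kullback–Leibler (KL) divergence between the records under the two signs of $\alpha_j$ is at most $CT\Delta^2/d$. For small $c_0$, their total variation distance is at most $1/2$. Averaging over the signs and summing over $j$ gives regret at least $T\Delta/64$.

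**Step 2: selecting a bump.** We may assume that $d$ is even, since leaving one coordinate unused changes only constants. Let $c_1\le1/8$ and $c_2<h_1^5$ be constants chosen in Step 5. Let $k$ be the first index with
$$h_k^{2s+1}\le c_2\sigma d/T,\tag{11}$$
and put $\varrho=c_1\sigma/k^2$. Then $2\le k\le C\log T$ and $h_k\ge c(\sigma d/T)^{1/(2s+1)}$. It therefore suffices to prove a lower bound of $cT\Delta_k$.

If $h_k>\varrho/8$, then $\sigma\le Ck^2h_k$, and (11) gives $T\Delta_k\le C\sqrt{dT}$. Step 1 covers this case. From now on, assume $h_k\le\varrho/8$.

**Step 3: the prior.** Let $b_0=(\xi_k+\xi_{k-1})/4\in(2,19/8]$. Draw $v_1,\dots,v_{d/2}$ independently and uniformly from $[-\varrho,\varrho]$, and set
$$\alpha=0,\qquad\beta_{2i-1}=b_0+v_i,\qquad\beta_{2i}=b_0-v_i,\qquad P_z(\mathbf e_j)=\frac{\beta_j}{db_0}.$$
The parameter lies in $\Theta$. The probabilities sum to one and lie in $[1/(2d),2/d]$. Let $P_{\mathbf v}$ be the law of the seller's record.

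By (10), $\xi_k\le2\beta_j\le\xi_{k-1}-h_{k-1}$. As $p$ ranges over $[1,2]$, the point $\beta_jp$ thus reaches the top of bump $k$ but enters no earlier bump. The revenue is $\{1+B(\beta_jp)\}/\beta_j$, with maximum $(1+\Delta_k)/\beta_j$. Therefore
$$\mathbb E_{\mathbf v}R_T=\frac{T\Delta_k}{db_0}\sum_{j=1}^d(1-\mathbb E_{\mathbf v}Y_j),\qquad Y_j=\frac1{T\Delta_k}\sum_tB(\beta_jp_{t,j})\in[0,1].\tag{12}$$
For fixed $p\in[1,2]$, the variable $\beta_jp$ has density at most $1/(2\varrho)$. The bumps of index at least $k$ have total width $4h_k$. Thus, for $j$ in the $i$th pair,
$$\frac1{2\varrho}\int_{-\varrho}^{\varrho}B(\beta_jp)\,dv_i\le\frac{2h_k\Delta_k}{\varrho}.\tag{13}$$

**Step 4: the information in one round.** Fix a pair $\mathcal I=\{2i-1,2i\}$. Define a reference market in which each of these two segments has share $1/d$ and purchase probability $1/(b_0p)$, with the other segments unchanged. The law $P^0_{\mathbf v}$ of its record does not depend on $v_i$.

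Condition on $(w_{<t},\omega_t)$, and abbreviate $p_j=p_{t,j}$ and $B_j=B(\beta_jp_j)$. Under $P_{\mathbf v}$, a sale and a non-sale in segment $j$ have probabilities
$$a_j=\frac{1+B_j}{db_0p_j},\qquad m_j=\frac{\beta_j}{db_0}-a_j.$$
Under $P_{\mathbf v}^0$, these become $a_j^0=1/(db_0p_j)$ and $m_j^0=1/d-a_j^0$ for $j\in\mathcal I$, and are unchanged for other $j$. The contribution of receipts to the $\chi^2$ divergence is
$$\sum_{j\in\mathcal I}\frac{(a_j-a_j^0)^2}{a_j}\le\frac1d\sum_{j\in\mathcal I}B_j^2.$$

Let $q_j$ be the density of the report of a non-buyer in segment $j$, with respect to a common measure, and let $\underline q=\min_jq_j$. Privacy gives $\underline q\le q_j\le e^\epsilon\underline q$ almost everywhere. Since $\mu\le2/3$, we have $\sum_jm_jq_j\ge\underline q/3$. Also,
$$\Big|\sum_j(m_j-m_j^0)q_j\Big|=\frac1{db_0}\Big|v_i(q_{2i-1}-q_{2i})-\sum_{j\in\mathcal I}\frac{B_jq_j}{p_j}\Big|\le\frac{C\underline q}{d}\Big(\epsilon\varrho+\sum_{j\in\mathcal I}B_j\Big).$$
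Square this, divide by $\sum_jm_jq_j$, and use $\int\underline q\le1$. Adding the receipts, the $\chi^2$ divergence of the reference law of $w_t$ from its true law is at most
$$C\Big(\frac1d\sum_{j\in\mathcal I}B_j^2+\frac{\epsilon^2\varrho^2}{d^2}\Big).\tag{14}$$
The same bound holds for the KL divergence.

**Step 5: finishing the proof.** Write $\overline{\mathbb E}$ for the average over the prior. Under $P_{\mathbf v}^0$, the law of the prices $p_{t,j}$ does not depend on $v_i$, so (13) applies to them. The chain rule, (14) and $B_j^2\le\Delta_kB_j$ give
$$\overline{\mathbb E}\,\mathrm{KL}(P_{\mathbf v}^0\,\|\,P_{\mathbf v})\le C\Big(\frac{Th_k\Delta_k^2}{\varrho d}+\frac{T\epsilon^2\varrho^2}{d^2}\Big)\le C\Big(\frac{c_2}{c_1}+c_1^2\Big).$$
The last inequality uses (11) and $\epsilon\sigma\sqrt T\le d$. Here $C$ does not depend on $c_1$ or $c_2$. Choose $c_1$, and then $c_2$, so that the right-hand side is at most $1/8$.

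For $j\in\mathcal I$, inequality (13) also gives $\overline{\mathbb E}\,\mathbb E_{\mathbf v}^0Y_j\le2h_k/\varrho\le1/4$. By the inequalities of Pinsker and Jensen,
$$\overline{\mathbb E}\,\mathbb E_{\mathbf v}Y_j\le\frac14+\sqrt{\frac1{16}}=\frac12.$$
This holds for every pair, so (12) yields $\overline{\mathbb E}\,\mathbb E_{\mathbf v}R_T\ge T\Delta_k/5$. Together with Steps 1 and 2, this proves the theorem. ∎
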